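# Weight Sharing Is Almost Free: Motion Compensation and General Parallel Computation in Spatio-Temporal Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A video network can contain modules that estimate motion and warp frames, or it can leave both jobs to convolutions. We determine what the second choice costs. A convolution has fixed taps and no access to coordinates, and the direct way to handle displacements up to $V$ uses $\Theta(V^2)$ weights. We prove that $\operatorname{polylog}V$ weights suffice, as one case of a general theorem.

Consider any parallel program of length $\tau$ with one processor per voxel, whose processors know their coordinates and read from data-dependent addresses. Suppose it solves a task of radius $V$ on periodic videos with $b$ bits per voxel. Then a stack of dilated spatio-temporal residual blocks with $(\tau+b)\operatorname{polylog}(bV)$ nonzero weights solves the task exactly on every video. It uses no strides, positional encodings or randomness. The converse also holds, so this characterizes network size for every local task up to polylogarithmic factors.

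For real-valued frames we also prove a depth separation. Compensating $M$ displacements by correlation needs nearly $M$ channels with one hidden layer, but only 32 per layer with two.

## 1. Introduction

Video super-resolution (SR) combines frames in which the same content appears at different positions. Many networks therefore estimate the motion and warp the frames [2, 3]. Others rely on 3D convolutions alone [4]. Li et al. [1] argued that the second approach is held back by limited depth. They built a deeper network from fast spatio-temporal residual blocks (FRBs), each containing one spatial and one temporal convolution.

Behind this design is the hypothesis that a deep stack of cheap convolutions can do the work of an explicit motion module. There are two reasons to doubt it. First, a warping module reads from a computed address, while the taps of a convolution are fixed. Trying every address costs $\Theta(V^2)$ operations per voxel.

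Second, the fast algorithms that avoid this enumeration, such as sorting networks and Fourier transforms, give different jobs to different positions. A convolutional network treats all positions alike, so it must derive coordinates from the video itself. This is not always possible. A flat region is invariant under every shift, and a scene moving by $v$ pixels per frame is invariant under $(v,1)$. One clip may contain many regions with different symmetries.

We show that these obstacles cost only a polylogarithmic factor. Our contributions are the following.

- We construct local coordinates from an arbitrary video with polylogarithmically many weights. The coordinates are ambiguous only up to actual periods of the video (Theorem 1).
- We compile any parallel program with coordinates and random access into FRBs, and prove the converse (Theorem 2 and Corollary 3). Warping and full-search block matching need only $\operatorname{polylog}V$ weights. Without dilations they need at most $V\operatorname{polylog}V$, which for warping is optimal up to the logarithms (Corollary 5).
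- We prove that a second hidden layer reduces the number of channels needed for correlation-based compensation from linear in the number of displacements to a constant (Theorem 4).

## 2. Related work

### 2.1. Motion in convolutional networks

Cost volumes store one channel per displacement [5]. Motion energy models [7] and gated networks [8] use banks of tuned filters. Recent work removes the cost volume but keeps explicit warping [6], and experiments in video SR find alignment valuable [3]. We know of no earlier result on the minimum size of a plain convolutional network that warps by an arbitrary flow field.

### 2.2. Simulation under symmetry

Convolutional networks are universal for equivariant maps [9], but universality does not relate size to computational cost. The closest simulation theorem is due to Arora et al. [10]. They simulate an arithmetic circuit of size $s$ and depth $\Delta$ by gated convolutions with about $s\Delta$ parameters. Their biases depend on the position, and their parameter count is at least the number of positions. Simulations by graph networks [11] and transformers [12] assume identifiers or positional information. Zero padding reveals position [13], but only where the receptive field reaches the border.

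Averaging over all origins removes coordinates at a cost of $V^d$ in dimension $d$. Canonicalization is cheaper [14, 15], but it faces obstructions from symmetric inputs and from continuity [16]. For permutation groups, requiring symmetric circuits can lead to exponential lower bounds [17]; see [18] for the neural network setting. Our overhead is polylogarithmic, holds on every input, and is independent of the size of the video.

We use several known ideas. The alternative between markers and periodicity is Krieger's marker lemma [19], whose usual proof enumerates all local patterns. Symmetry is broken from the input in anonymous rings [20]. Our halving argument is inspired by deterministic sampling [21], and Lemma 8 is the ruling-set procedure of [22]. Random access by sorting is classical [23, 24]. The new steps are the efficient marker construction in every dimension and the simulation across regions with different period lattices.

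The constructions in Theorem 4 use Behrend's sets [25] and degeneration by quadratic weights, as in Strassen [26]. Progression-free sets were used to extract entrywise products in [27].

## 3. Spatio-temporal residual networks as parallel machines

### 3.1. Network structure

A *video* is a map $x:\mathbb Z^d\to\{0,1\}^b$. The main case is $d=3$, and the proofs hold for every fixed $d$. A finite clip is extended to $\mathbb Z^d$ in any way, for example periodically.

We write $|\cdot|$ for the maximum norm and $B(p,r)$ for the corresponding ball in $\mathbb Z^d$. Fix an integer $V\ge2$ and put $\ell=\lceil\log_2(2bV)\rceil$. The notation $\tilde O$ hides a polynomial in $\ell$ that depends only on $d$.

An *FRB network* starts from $F_0=(x,0,\dots,0)$ and applies the blocks of [1]:

$$F_i=F_{i-1}+W_{i,t}W_{i,s}\,\sigma(F_{i-1})+\theta_i. \tag{3.1}$$

Here $W_{i,s}$ is a $1\times3\times3$ spatial convolution, $W_{i,t}$ is a $3\times1\times1$ temporal convolution, and the bias $\theta_i$ is the same at every voxel. We set the PReLU slope to zero, so $\sigma$ is ReLU. The outputs are designated channels of $\sigma(F_D)$, where $D$ is the number of blocks.

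Kernels may be dilated by at most $V$, unless we call the network *undilated*. The *size* is the number of nonzero weights and biases. It also measures the arithmetic per voxel in a sparse implementation.

### 3.2. Indexed programs

Let $N=4^d(U+V)=O(\ell^4V)$, with $U$ as in Theorem 1. A full-rank lattice $L\subseteq\mathbb Z^d$ is *admissible* if it is generated by vectors of norm at most $N$. Its Hermite normal form gives a box $\prod_i[0,n_i)$ of representatives for the torus $\mathbb Z^d/L$. We number its $m=\prod_i n_i$ cells in mixed radix. These indices have $O(\ell)$ bits.

An *indexed program* runs on an $L$-periodic video $y$, with one processor per cell. Each processor initially holds its $b$ input bits, its index, and the normal form of $L$. All processors execute the same sequence of instructions, which does not depend on $L$. Each instruction fills a new one-bit register in one of two ways.

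- **NOR** takes the NOR of two of the processor's registers.
- **READ** copies a specified register from another processor, whose index is held in specified registers. An invalid index returns zero.

The *length* is the number of instructions. Some registers are designated as outputs, and $P_L(y)(c)$ denotes their contents at $c\bmod L$.

This is a parallel random-access machine. By the standard simulations through sorting [24, 28], a parallel algorithm with $\tilde O(m)$ processors and memory and $\tilde O(1)$ time gives an indexed program of length $\tilde O(1)$.

### 3.3. Local tasks

A *task of radius $V$* assigns a set of acceptable outputs to each pattern on $B(0,V)$. A network solves the task if, for every $x$ and $p$, its output at $p$ is acceptable for the window of $x$ around $p$. A program solves it if the same holds for every admissible $L$ and every $L$-periodic input.

Several outputs may be acceptable. The program may therefore depend on its coordinates, as a tiled algorithm does.

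## 4. Theoretical analysis

The network we construct has three parts. The first selects origins, called *centres*. The second closes the neighbourhood of each centre into a torus. The third runs the program on these tori, with voxels acting as processors. We begin with the first part. All proofs are in the appendix.

**Theorem 1 (Local coordinates).** There are $K=O(\ell)$, $U=O(\ell^4V)$ and an FRB network of size $\tilde O(b)$ with the following behaviour on every video $x$. It marks disjoint sets of centres $Z_0,\dots,Z_{K-1}$. It gives each centre $a$ a list of $O(\ell)$ vectors of norm at most $V$, which generates a lattice $H(a)$, possibly zero. Moreover:

1. Every voxel is within distance $U$ of a centre.
2. If $a,a'\in Z_k$ and $|a-a'|\le V$, then their lists are equal and $a-a'\in H(a)$.
3. Put $\rho=2\cdot16^d(U+V)$. If $q,q'\in B(a,\rho)$ and $q-q'\in H(a)$, then $x(q)=x(q')$.

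A voxel $q$ near $a$ thus has the coordinate $q-a\bmod H(a)$. Centres may be dense, but by property 2 each voxel meets only $\tilde O(1)$ different coordinate systems.

**Theorem 2 (Simulation).** For every indexed program $P$ of length $\tau$ there is an FRB network $\mathcal N$ of size $\tilde O(\tau+b)$ with the following property. For every video $x$ and voxel $p$ there are an admissible $L$, an $L$-periodic video $y$ and a position $c$ such that

$$y(c+u)=x(p+u)\ \text{ for all }|u|\le V,\qquad \mathcal N(x)(p)=P_L(y)(c). \tag{4.1}$$

If the window of $x$ on $B(p,V)$ has no nonzero period of norm at most $V$, then $L=N\mathbb Z^d$.

The network has $\tilde O(\tau+b)$ channels and blocks. Each block has at most four nonzero parameters, all equal to $\pm1$. An undilated network with the same channels computes the same map with $\tilde O((\tau+b)V)$ such blocks.

Thus an algorithm written only for ordinary cubic tiles already transfers at every voxel whose window is not exactly periodic.

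For a task $\mathcal T$, let $\mathrm{Prog}(\mathcal T)$ be the least length of a program that solves it. Let $\mathrm{Conv}(\mathcal T)$ be the least size of an FRB network that solves it in $4\ell$-bit fixed-point arithmetic. Any larger precision polynomial in $\ell$ gives the same conclusion.

**Corollary 3 (Size of convolutional networks).** For every task $\mathcal T$ of radius $V$,

$$\mathrm{Conv}(\mathcal T)=\tilde O\big(\mathrm{Prog}(\mathcal T)+b\big),\qquad \mathrm{Prog}(\mathcal T)=\tilde O\big(\mathrm{Conv}(\mathcal T)+b\big).$$

In particular, the requirement that the program handle small and skew tori is necessary. Every small network yields a short program that handles them.

We next consider real inputs and constant depth. Let $x,y,z$ be real frames on $\mathbb Z_n^2$, with $n$ odd, and put $M=n^2$. Define

$$T(x,y,z)(p)=\sum_v\Big(\frac1M\sum_q x(q)\,y(q+v)\Big)z(p+v). \tag{4.2}$$

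This layer scores all $M$ displacements between $x$ and $y$ and moves $z$ accordingly. If $x$ has unit power and a flat spectrum, and $y=x(\cdot-v_0)$, then $T=z(\cdot+v_0)$.

In the next theorem a *hidden layer* is a circular convolution of any kernel size, followed by a bias and a scalar activation. It may read the input and all earlier layers. The output is an affine convolution.

**Theorem 4 (Depth separation).**

1. Let $x,y,z$ have independent standard Gaussian entries. Every network $\mathcal N$ with one hidden layer of $C$ channels, and any measurable activations of at most exponential growth, satisfies
$$\mathbb E\,(\mathcal N(p)-T(p))^2\ \ge\ (1-C/M)\,\mathbb E\,T(p)^2.$$
2. Networks with two hidden layers of 32 channels and activation $t^2$ approximate $T$ arbitrarily well, both in this mean square and uniformly on bounded sets.
3. With $\exp(O(\sqrt{\log M}))$ channels, two such layers compute $T$ exactly.

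Part 2 uses very large weights. In part 3, all filters are built from orthogonal projections onto sets of frequencies, followed by one output gain $M$.

## 5. Applications

### 5.1. Motion compensation and estimation

**Corollary 5.** Each task below is solved exactly, on all videos, by an FRB network of size $\tilde O(b)$ and by an undilated one of size $\tilde O(bV)$.

1. *Warping.* Each voxel carries features and an integer displacement $u(p)$ with $|u(p)|\le V$. Output the features at $p+u(p)$.
2. *Full search.* The frames have 8-bit grey values. At each voxel, output a $V\times V$ block containing it, and a displacement in $[-V,V]^2$ that minimizes the squared error between this block and the next frame.
3. *Descriptor matching.* Each voxel carries a $b$-bit descriptor. Whenever the next frame has an equal descriptor within spatial distance $V$, output a displacement of norm at most $2V$ to an equal descriptor.

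Warping requires size $\Omega(\log V)$, and at least $V$ blocks in an undilated network.

The flow in task 1 may be discontinuous and many-to-one. Bilinear warping and deformable convolution consist of a fixed number of such reads and pointwise arithmetic, so they are covered at any fixed precision.

| Warping, fixed feature size | Enumeration | This paper | Lower bound |
|---|---|---|---|
| Dilated kernels | $O(V^2)$ | $\operatorname{polylog}V$ | $\Omega(\log V)$ |
| Undilated kernels | $O(V^2)$ | $V\operatorname{polylog}V$ | $\Omega(V)$ |

### 5.2. Generalization

Consider all networks of the form in Theorem 2 with at most $D$ blocks, channels and outputs. There are $\exp(O(D\log(DV)))$ of them. Take $n$ independent training clips and a loss in $[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical risk minimizer has excess risk

$$O\Big(\sqrt{\big(D\log(DV)+\log(1/\delta)\big)/n}\Big).$$

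For a suitable $D=\tilde O(\tau+b)$, this class contains every function of radius $V$ computed by a program of length $\tau$. Competing with all such functions, including those with explicit warping, therefore takes a number of clips only polylogarithmic in the motion range.

## 6. Conclusion

For local tasks on digital video, coordinates and data-dependent addressing save at most a polylogarithmic factor over dilated convolutions. In this sense the hypothesis behind the network of Li et al. is correct: depth can replace explicit motion compensation.

These are results about representation and sample size. The powers of the logarithm are large, and we do not claim that gradient descent finds the networks. Theorems 1 and 2 also use the quantization of the input in an essential way.

## Appendix A. Proof

### A.1. Preliminary

We use three published results.

- **Steinitz lemma [29].** For any norm on $\mathbb R^d$, vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $d$.
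- **Lattice algorithms [30, 31].** Hermite normal forms and lattice membership are computable in polynomial time. So is the feasibility of an integer program with a fixed number of variables.
- **Odd-even merge sort [23].** One can sort $2^k$ items in $O(k^2)$ stages. A stage compares disjoint pairs $(i,i+\delta)$, where $\delta$ depends only on the stage, and places the smaller item at $i$. Partners are computable in time polynomial in $k$. Fewer items are sorted by treating the missing final items as $+\infty$.

A *convolutional program* creates bit fields on $\mathbb Z^d$ one at a time. Each is the pointwise NOR of two earlier fields, or a shift of one by $\pm2^je_i$ with $2^j\le V$. Its *cost* is the number of fields created.

A fixed shift of length $\tilde O(V)$ costs $\tilde O(1)$. So does any polynomial-time computation on $\tilde O(1)$ bits held at a voxel. A voxel $q$ always stores another position $a$ as the difference $a-q$.

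**Lemma 6.** A convolutional program of cost $s$ is computed by $s$ FRBs on $b+s$ channels, or by at most $sV$ undilated FRBs on the same channels. Each block has at most four nonzero parameters, all $\pm1$.

*Proof.* Represent each field as $\sigma$ of its own channel, which is initially zero. For a NOR of channels $f$ and $f'$, add $1-\sigma(f)-\sigma(f')$ to the new channel, omitting the last term if $f=f'$. For a shift by $g$, add $\sigma(f)(\cdot+g)$. Both updates have the form (3.1).

Without dilation, first copy the field with a unit shift $e$. The new channel $f''$ is binary, so adding $\sigma(f'')(\cdot+e)-\sigma(f'')$ shifts it one more step in place. Repeat as needed. ∎

It now suffices to construct convolutional programs.

**Lemma 7 (Search).** Let the members of $A\subseteq\mathbb Z^d$ carry labels of $\tilde O(1)$ bits, and let $1\le r=\tilde O(V)$. At cost $\tilde O(1)$, every voxel $q$ can find:

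- (a) the lexicographically first member of $A\cap B(q,r)$ and its label, or that there is none;
- (b) $O(\log 2r)$ members of $A\cap B(q,r)$ whose differences generate the same lattice as all differences in that set.

The answer at $q$ uses only computations at voxels of $B(q,r)$.

*Proof.* Along one axis, a box of radius $r$ is the union of three boxes of radius $r'=\lfloor r/2\rfloor$, centred at $0$ and $\pm(r-r')$. Thus $O(\log 2r)$ levels of three-way merging, with fixed shifts, lead from single voxels to $B(q,r)$. For (a), keep the first of the three answers.

For (b), scan the three lists. Keep a point only if it lies outside the smallest lattice coset containing the points already kept. This preserves the coset spanned by the union. Each kept point after the first either raises the rank of the difference lattice or at least halves its covolume. At each rank the covolume lies between $1$ and $(2\sqrt d\,r)^d$. Hence $O(\log2r)$ points are kept. ∎

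**Lemma 8 (Thinning).** Let the members of $A$ carry labels of $\Lambda=\tilde O(1)$ bits, and let $R=\tilde O(V)$. At cost $\tilde O(1)$ one can compute $A'\subseteq A$ such that members of $A'$ within distance $R$ have equal labels, and every member of $A$ is within $\Lambda R$ of $A'$.

*Proof.* Process the label bits in order. In pass $j$, simultaneously delete every remaining member with bit $j$ equal to 1 that is within $R$ of a remaining member with bit $j$ equal to 0. Lemma 7 performs this test. A deleted member is within $R$ of a survivor of that pass. Two final survivors within $R$ cannot differ in any bit. ∎

Suppose each $a\in A$ carries a list of $O(\ell)$ vectors of norm at most $V$, generating a lattice $H(a)$. Call $a$ and $a'$ *equivalent* if their lists are equal and $a-a'\in H(a)$. This is an equivalence relation. Call $A$ *coherent* if any two members within distance $V$ are equivalent.

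The next lemma lets each equivalence class apply its own shift.

**Lemma 9 (Slots).** Let $A$ be a disjoint union of $\tilde O(1)$ given coherent sets, and let $V\le r=\tilde O(V)$. At cost $\tilde O(1)$, every voxel $q$ can set up $\tilde O(1)$ groups of registers, called *slots*. Each slot is empty or is *owned* by a member of $A\cap B(q,r)$, whose position and list it stores. Call a slot an *$a$-slot* if its owner is equivalent to $a$. Then:

- (a) For each $a\in A$, every voxel of $B(a,r)$ has an $a$-slot.
- (b) Let each nonempty slot hold a message of $\tilde O(1)$ bits and a vector $g$, with $|g|\le2r$, that depends only on its owner's list. There is a *transfer* of cost $\tilde O(1)$ with the following effect. Whenever $a\in A$ and $q,q+g\in B(a,r)$, for the vector $g$ belonging to the list of $a$, every $a$-slot at $q$ receives the message of an $a$-slot at $q+g$.

*Proof.* Write $B(q,r)$ as a union of $\tilde O(1)$ cubes of radius $\lfloor V/2\rfloor$ at fixed offsets from $q$. Create one slot for each cube and each coherent set, owned by the first member of that set in that cube. The other members of that set in that cube are equivalent to the owner. This proves (a).

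For (b), let $2^J$ be the largest power of two not exceeding $V$. For each axis and sign, schedule $\lceil2r/2^J\rceil$ hops of length $2^J$ and one hop of each smaller power of two. This is $\tilde O(1)$ hops. From $g$, each slot selects hops that sum to $g$ and use only one sign along each axis. Equivalent owners make the same selection.

At a selected hop, a slot replaces its message by that of the first slot with an equivalent owner at the other end, if there is one. At other hops it keeps its message. The resulting path between $q$ and $q+g$ is monotone in each coordinate, so it stays in $B(a,r)$. By (a), every voxel on it has an $a$-slot. ∎

### A.2. Local coordinates

*Proof of Theorem 1.* Choose an integer $K=O(\ell)$ with $2^K>(2KV+1)^d$, and set

$$\Lambda=c\,\ell^2,\qquad R=KV,\qquad U=2K\Lambda R,\qquad \rho^+=\rho+2dV.$$

The labels below have $O(\ell^2+\log\rho^+)=O(\ell^2+\log c)$ bits. We fix the integer $c=c(d)$ so large that they fit in $\Lambda$ bits.

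Start with $A_0=\mathbb Z^d$. For $k=0,\dots,K-1$, perform four steps.

1. Each $a\in A_k$ computes a list of $O(\ell)$ vectors from $(A_k\cap B(a,V))-a$ that generates the same lattice $H(a)$ as this whole set. It subtracts $a$ from the points given by Lemma 7(b).
2. Thin $A_k$ at radius $R$, with these lists as labels. Call the result $A_k'$. It is coherent: two members within distance $V$ have equal lists, and their difference lies in $H(a)$ by step 1.
3. Each $a\in A_k'$ searches for a *witness* $(h,u,j,t)$. Here $h$ is in its list, $|u|\le\rho^+$, $j$ is an input bit position, and
$$x_j(a+u)=t\ne x_j(a+u+h). \tag{A.1}$$
The members without a witness form $Z_k$.
4. Thin $A_k'\setminus Z_k$ at radius $R$, with the witnesses as labels. Call the result $A_{k+1}$.

**Cost.** Only step 3 needs explanation. Apply Lemma 9 to $A'_k$ with $r=\rho^++V$. For each list position and each $j$, transfer $x_j$ by the corresponding vector $h$. Every $a$-slot at $q\in B(a,\rho^+)$ can then record the first $(h,j)$ with $x_j(q)\ne x_j(q+h)$, together with $x_j(q)$.

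Now run Lemma 7(a) in the slots, replacing its shifts by transfers. The search at $a$ uses only voxels of $B(a,\rho^+)$, so any $a$-slot at $a$ obtains the correct answer. All rounds together cost $\tilde O(b)$.

**Termination.** We claim that for $a\in A_{k+1}$ and $0\le r\le R-V$,

$$\#\big(A_k\cap B(a,r+V)\big)\ \ge\ 2\,\#\big(A_{k+1}\cap B(a,r)\big). \tag{A.2}$$

Let $(h,u,j,t)$ be the witness of $a$. By step 4 it is also the witness of every member of $A_{k+1}\cap B(a,R)$.

Take $a'\in A_{k+1}\cap B(a,r)$. Since $h$ is in its list, $a'+h\in A_k\cap B(a,r+V)$. If $a'+h$ belonged to $A_{k+1}$, it would have the same witness, and so $x_j(a'+h+u)=t$. This contradicts (A.1) for $a'$. Therefore $A_{k+1}\cap B(a,r)$ and its translate by $h$ are disjoint subsets of $A_k\cap B(a,r+V)$, which proves (A.2).

If some $a$ belonged to $A_K$, then $K$ applications of (A.2) would give $(2KV+1)^d\ge2^K$. Hence $A_K$ is empty.

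**Properties 1 and 2.** By Lemma 8, every member of $A_k$ is within $2\Lambda R$ of $Z_k\cup A_{k+1}$. Since $A_0=\mathbb Z^d$ and $A_K=\varnothing$, every voxel is within $U$ of a centre. Each $Z_k$ is coherent because $A_k'$ is.

**Property 3.** Let $a$ be a centre and let $q\ne q'$ lie in $B(a,\rho)$, with $q'-q\in H(a)$. Write $q'-q=v_1+\dots+v_s$, where each $v_i$ is a list vector or its negative. The vectors $v_i-(q'-q)/s$ have norm at most $2V$ and sum to zero.

By the Steinitz lemma, we can order the $v_i$ so that the path they trace stays within $2dV$ of the segment from $q$ to $q'$. The path then lies in $B(a,\rho^+)$. Since $a$ has no witness, $x$ is constant along it. ∎

### A.3. Simulation

*Proof of Theorem 2.* Compute the centres of Theorem 1. Put $U'=U+V$ and $S=dN$, and recall that $N=4^dU'$ and $\rho=2\cdot4^dN$.

**Step 1: a torus for each centre.** Let $H=H(a)$ have rank $k$, and let $\pi$ be the orthogonal projection onto $H^\perp$. By the Cauchy–Binet formula, there is a set $I$ of $d-k$ axes such that the vectors $\pi e_i$, $i\in I$, span a parallelepiped of volume at least $2^{-d/2}$. Take the first such set; it is computable from the list.

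All singular values of $\pi$ restricted to $\mathbb R^I$ are at most 1, and their product is this volume. Hence

$$\|\pi\nu\|_2\ge2^{-d/2}\|\nu\|_2\qquad(\nu\in\mathbb Z^I). \tag{A.3}$$

Define $L=H+N\mathbb Z^I$. This lattice is admissible and depends only on the list of $a$.

Suppose $u,u'\in B(0,U')$ and $u-u'=h+N\nu$, with $h\in H$ and $\nu\in\mathbb Z^I$. By (A.3), $\|\nu\|_2\le2\sqrt d\,2^{d/2}/4^d<1$. So $\nu=0$, and property 3 gives $x(a+u)=x(a+u')$. We may therefore define an $L$-periodic video by

$$y_a(u+\lambda)=x(a+u)\qquad(|u|\le U',\ \lambda\in L),$$

with value zero elsewhere.

If $a'$ is equivalent to $a$ and $|a-a'|\le2S$, then

$$y_{a'}=y_a\quad\text{and}\quad q-a'\equiv q-a\pmod L\ \text{ for all }q. \tag{A.4}$$

This follows from property 3, because $a'-a\in H$ and $2S+U'\le\rho$.

**Step 2: loading the input.** Apply Lemma 9 to the centres with $r=S$. We maintain the following invariant:

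> A slot at $q$ with owner $a$ holds the registers of processor $q-a\bmod L$ in the run of $P$ on $y_a$.

By (A.4), the same then holds for every $a$-slot in $B(a,S)$.

The normal form of $L$ and the processor index are computed locally. To obtain $y_a(q-a)$, look for a representation

$$q-a=u+h+N\nu,\qquad |u|\le U',\quad h\in H,\quad \nu\in\mathbb Z^I.$$

By (A.3), any such $\nu$ satisfies $|\nu|\le2^{d/2}\sqrt d\,(d+1)\le4^d$. For each of these $O(1)$ candidates, the existence of $u$ and $h$ is an integer program in at most $d$ variables, once a basis of $H$ is chosen.

If there is no representation, the input is zero. Otherwise $q-N\nu$ lies in $B(a,\rho)$ and is congruent to $a+u$ modulo $H$. Thus $y_a(q-a)=x(q-N\nu)$, which a fixed shift provides. Loading costs $\tilde O(b)$.

**Step 3: shifts on the torus.** Let $g$ be an integer vector of $O(\ell)$ bits that the slots compute from the list. We show how every processor $c$ reads a message from processor $c+g\bmod L$.

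The lattice $L$ contains $d$ independent vectors of norm at most $N$, which can be chosen from its generators. For each $z\in\{-S/2,S/2\}^d$, round the coordinates of $z-g$ in this basis. This gives $g_z\in g+L$ with $|g_z-z|\le S/2$. Perform the $2^d$ transfers by the vectors $g_z$.

A slot at $q$ with owner $a$ chooses $z$ with $|q+z-a|\le S/2$. Then $q+g_z\in B(a,S)$. By Lemma 9 and the invariant, this transfer delivers the message of processor $q-a+g\bmod L$. The cost is $\tilde O(1)$. Every nonempty slot receives the correct message, so the region where the invariant holds does not shrink with time.

Next, fix $0\le\delta<m$. The cells with indices $i$ and $i+\delta$ differ by

$$\operatorname{digits}(\delta)+\sum_{j<d}\kappa_j\,(e_{j+1}-n_je_j),$$

where $\kappa_j\in\{0,1\}$ are the carries in mixed-radix addition. There are at most $2^{d-1}$ such vectors, and each processor knows which one applies to it. So $O(1)$ torus shifts let every processor $i$ read from $i\pm\delta$, whenever that index exists.

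**Step 4: instructions.** A NOR is executed within each slot.

For a READ, processor $i$ creates a data record at position $2i$ and a request record at position $2i+1$. The data record has key $(i,0)$ and contains the bit offered. The request record has key $(\text{requested index},1)$. Both retain their original positions.

Sort the $2m$ records by key. Each stage compares positions at one fixed distance, so it takes $O(1)$ reads of the kind in Step 3. After sorting, all requests for an index directly follow its data record.

For $j=0,1,\dots,O(\ell)$, let each unanswered request inspect the record $2^j$ positions earlier. It copies the answer if that record has the same index in its key and already holds the answer. This answers every valid request, and the others receive zero. Finally, sort the records by original position.

A READ thus costs $\tilde O(1)$. The schedule is the one for the largest possible $m$, and each slot skips operations on missing positions.

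**Step 5: output.** Each voxel $p$ finds a centre $a\in B(p,U)$ by Lemma 7, and outputs the designated registers of an $a$-slot. Since $B(p,V)\subseteq B(a,U')$, equation (4.1) holds with $y=y_a$ and $c=p-a$.

Every vector in the list of $a$ is a period of the window at $p$. If the window has no nonzero period of norm at most $V$, then $H=0$ and $L=N\mathbb Z^d$.

The total cost is $\tilde O(\tau+b)$, and Lemma 6 gives both networks. ∎

### A.4. Network size and motion tasks

*Proof of Corollary 3.* If $P$ solves the task, then so does $\mathcal N$, by (4.1). All values in $\mathcal N$ are integers of absolute value at most 2, so the fixed-point arithmetic is exact.

Conversely, on an $L$-periodic input every channel of a network is $L$-periodic. One processor per cell can therefore hold its values. Each nonzero weight requires one address computation, the reading of one number, and at most one activation and one multiply-add. This takes $\tilde O(1)$ instructions. Identity connections need none. ∎

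*Proof of Corollary 5.* For warping, processor $c$ computes the index of $c+u(c)\bmod L$ and reads the features. Apply Theorem 2.

For the other tasks, first copy the next frame into extra channels by a temporal shift. Then apply Theorem 2 within each frame, with $d=2$ and radius $2V$. Every class modulo an admissible lattice meets $B(0,N)$. So the images of $\tilde O(1)$ fixed $V\times V$ blocks cover the torus, and the program can treat these blocks in turn.

For any fixed rectangle with sides $O(V)$, each cell can learn the number of its preimages in the rectangle, and one preimage if there is any. This takes $O(\ell)$ doubling steps, since an interval splits into two equal intervals and at most one point.

For full search, let $\mu(c)$ count the preimages of $c$ in the current block, and let $y_0,y_1$ be the two frames. The error at displacement $v$ is

$$\sum_c\mu(c)\big(y_0(c)-y_1(c+v)\big)^2.$$

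This is a constant plus two cross-correlations on the torus. Each is obtained from an ordinary correlation of two $n_1\times n_2$ integer arrays by adding the entries whose lags agree modulo $L$. There are fewer than $4m$ lags. A parallel Fourier transform, sorting and summation compute the result exactly in $\tilde O(1)$ steps [28].

Minimize over the cells that have a preimage in $[-V,V]^2$. Each cell with $\mu(c)>0$ records the minimizing displacement and the position of the block relative to its own preimage. All pixels involved are within $2V$ of that preimage.

For descriptor matching, enlarge the block by $V$ on each side. Sort the descriptors of $y_0$ on the image of the block together with those of $y_1$ on the image of the enlarged block. This pairs each descriptor of the first kind with an equal one of the second kind, if there is one. The difference of their preimages has norm at most $2V$. The program has length $\tilde O(b)$.

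For the lower bounds, a warped output depends on at least $(2V+1)^2$ input voxels, some at distance $V$. The offset along a path through a network is determined by the set of nonzero weights on the path. A network of size $s$ therefore reaches at most $2^s$ offsets. An undilated block increases the receptive radius by at most one. ∎

### A.5. Depth separation

*Proof of Theorem 4.* Let $\chi_\xi(p)=e^{2\pi i\,\xi\cdot p/n}$ and write $x=\sum_\xi\hat x(\xi)\chi_\xi$. Substitution in (4.2) gives

$$T=M\sum_\xi\hat x(\xi)\,\overline{\hat y(\xi)}\,\hat z(\xi)\,\chi_\xi. \tag{A.5}$$

**Part 1.** By stationarity, take $p=0$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the products $x(q)y(q')z(q'')$. It fixes $T(0)$ and annihilates affine functions of the input.

A hidden unit has the form $\phi(X+Y+Z+t)$, where $X,Y,Z$ are linear forms in $x,y,z$ respectively. For $X=\langle f,x\rangle$ with $f\ne0$, we have $\mathbb E[x(q)\mid X]=f(q)X/\|f\|_2^2$, and likewise for $Y$ and $Z$. Conditioning on $(X,Y,Z)$ shows that the projection of the unit is $\lambda XYZ$ for a scalar $\lambda$. If one of the forms is zero, the projection is zero. The scalar is the same at every position of a channel.

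It follows that

$$\Pi\mathcal N(0)=\sum_{\alpha,\beta,\gamma}\Phi(\alpha,\beta,\gamma)\,\hat x(\alpha)\overline{\hat y(\beta)}\hat z(\gamma),$$

where, in terms of the frequency responses of the filters,

$$\Phi(\alpha,\beta,\gamma)=\sum_{j=1}^C\lambda_j\,f_j(\alpha)\,\overline{g_j(\beta)}\,h_j(\gamma)\,o_j(\alpha-\beta+\gamma).$$

The variables $\hat x(\alpha)\overline{\hat y(\beta)}\hat z(\gamma)$ are orthogonal, each with squared norm $M^{-3}$. In particular, $\mathbb E\,T(0)^2=1$.

Keep only the terms with $\alpha=\beta$. The matrix $(\Phi(\alpha,\alpha,\gamma))_{\alpha,\gamma}$ has rank at most $C$, while the corresponding matrix in (A.5) is $M$ times the identity. Their squared Frobenius distance is at least $M^2(M-C)$. The mean square error is therefore at least $1-C/M$.

**Part 2.** Identify frequencies with $\{0,\dots,n-1\}^2$, and split each axis after $(n-1)/2$. This gives four boxes. If $\alpha,\gamma,\eta$ lie in one box, then $|\alpha+\gamma-2\eta|<n$. So within a box, $\alpha+\gamma\equiv2\eta\pmod n$ implies equality in $\mathbb Z^2$.

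Let $0<\varepsilon\le1$. For each box $A$, let $P_A$ be the filter with response $\varepsilon^{\|\xi\|_2^2}$ at $\xi\in A$. Let $Q_A$ have response $\varepsilon^{-4\|\eta\|_2^2}$ at $2\eta\bmod n$, for $\eta\in A$; this is well defined because $n$ is odd. Both responses vanish elsewhere. Set

$$\mathcal N_\varepsilon=M\operatorname{Re}\sum_AP_A\Big[\overline{P_Ay}\cdot Q_A\big(P_Ax\cdot P_Az\big)\Big]. \tag{A.6}$$

A complex product takes four real products, and each real product is a difference of two squares. Thus (A.6) has two hidden layers, each with $4\cdot8=32$ real channels.

Expand the summand for $A$. The term $\hat x(\alpha)\overline{\hat y(\beta)}\hat z(\gamma)\chi_\delta$ occurs exactly when $\alpha+\gamma=2\eta=\beta+\delta$ with all five frequencies in $A$. Its coefficient is $\varepsilon$ raised to the power

$$\|\alpha\|_2^2+\|\gamma\|_2^2+\|\beta\|_2^2+\|\delta\|_2^2-4\|\eta\|_2^2=\tfrac12\|\alpha-\gamma\|_2^2+\tfrac12\|\beta-\delta\|_2^2.$$

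This exponent is zero when all five frequencies coincide and positive otherwise. As $\varepsilon\to0$, the coefficients of the cubic polynomial $\mathcal N_\varepsilon$ converge to those of (A.5). Both kinds of convergence follow.

**Part 3.** Put $k=\lceil\sqrt{\log_2M}\rceil$, and write $\xi_1+n\xi_2$ with $k$ digits in base $2^k$. Colour $\xi$ by its box, the leading bit of each digit, and the sum of the squares of the digits. There are at most $4k\,8^k$ colours.

Suppose $\alpha+\gamma=2\eta$ within one colour. At each digit position, the corresponding combination of digits has absolute value less than $2^k$. Starting from the lowest position, the equation therefore holds digit by digit. The three digit vectors lie on one Euclidean sphere, so they are equal.

Now use (A.6) with the colour classes in place of the boxes and with $\varepsilon=1$. Only the terms in which all five frequencies coincide remain. The network equals $T$, and it has at most $32k\,8^k=\exp(O(\sqrt{\log M}))$ channels per layer. ∎
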